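# Relaxed compatible tours and the integrality gap of the symmetric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Fortini, Letchford, Lodi and Wenger call a tour *compatible* with a solution $x^*$ of the subtour relaxation if it crosses every minimum cut of $x^*$ exactly twice. We ask what is gained by allowing up to $2k$ crossings, and call such tours *$k$-compatible*. For metric costs and even $k\ge 14$, we prove that some $k$-compatible tour costs at most $\bigl(1+\frac{6}{k-12}\bigr)\gamma$ times as much as $x^*$, where $\gamma$ is the integrality gap of the relaxation. Measured against the subtour bound, the worst-case ratio therefore converges to exactly $\gamma$. Measured against the optimal tour, it is at least $4/3$ for every $k$, so its limit is $4/3$ if the $4/3$ conjecture holds. The main tool is a cost-preserving rounding theorem that controls all cuts from below, and all minimum cuts from above, with additive error six.

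**Keywords** Traveling salesman problem · Compatible tours · Integrality gap · Iterative rounding

**Mathematics Subject Classification** 90C27 · 90C57 · 68W25

## 1 Introduction

In the *symmetric traveling salesman problem* (STSP), we are given a complete graph $(V,E)$ on $n\ge3$ vertices with edge costs $c$, and we seek a cheapest Hamiltonian circuit, or *tour*. An instance is *metric* if its costs are non-negative and obey the triangle inequality. The *subtour relaxation* asks for the minimum of $c^Tx$ over the non-negative vectors $x$ with

$$x(\delta(\{v\}))=2\qquad (v\in V),\tag{1}$$

$$x(\delta(S))\ge 2\qquad(\emptyset\ne S\subsetneq V).\tag{2}$$

Here $\delta(S)$ is the set of edges leaving $S$. The feasible region is denoted by SEP($n$), and the minimum is called the *subtour bound*. The *integrality gap* $\gamma$ is the supremum, over metric instances, of the optimal tour cost divided by the subtour bound. It is known that $4/3\le\gamma<3/2$ [10], and the *$4/3$ conjecture* states that the lower bound is exact (see [6]).

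A set $S$ is *tight* at $x$ if (2) holds with equality. Fortini et al. [4] proposed computing a basic optimal solution $x^*$, and then a cheapest tour that visits each tight set in one uninterrupted path. These *compatible* tours are good in practice, but they can cost nearly $5/3$ times the optimum, even when the subtour bound is exact. Their paper ends with two separate open problems: the worst-case ratio of the heuristic, and the value of $\gamma$.

It is natural to ask how much of this loss comes from insisting on a single visit. Let us call a tour *$k$-compatible* with $x$ if it uses at most $2k$ edges of $\delta(S)$ for every set $S$ that is tight at $x$. Equivalently, it visits each tight set in at most $k$ paths. For $k=1$ these are the compatible tours, and for $k\ge n/2$ every tour qualifies. Does the heuristic become nearly exact when $k$ is a large constant? If not, what does its ratio converge to?

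Over all metric instances and all basic optimal solutions $x^*$, let $\rho_k$ be the supremum of the cost of a best $k$-compatible tour divided by the cost of an optimal tour. Define $\sigma_k$ in the same way, but divide by the subtour bound. Clearly $\sigma_k\ge\max\{\rho_k,\gamma\}$. We prove that, for even $k\ge14$,

$$\frac43\;\le\;\gamma_H\;\le\;\rho_k\;\le\;\sigma_k\;\le\;\Bigl(1+\frac{6}{k-12}\Bigr)\gamma .$$

Here $\gamma_H$ is the integrality gap over shortest-path metrics of unweighted graphs whose subtour bound equals their number of vertices. Thus $\sigma_k$ tends to $\gamma$, and $\rho_k$ is asymptotically confined between two integrality gaps. Once compatibility is relaxed, the first open problem in [4] turns into a form of the second.

We know of no previous study of $k$-compatible tours. The nearest results concern spanning trees that cross prescribed cuts only a few times. Such trees were constructed for laminar families by Klein and Olver [11], for near-minimum cuts by Klein et al. [12], and recently for all cuts [16]. Blauth and Zenklusen [1] handle laminar families with no increase in cost. Doubling their tree, and using Lemma 2 below, gives $\sigma_k\le2$ for a suitable constant $k$. Our theorem replaces the factor $2$ by $\gamma+O(1/k)$, and no factor below $\gamma$ is possible.

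Our method comes from network design. Hershkowitz et al. [8] showed that a fractional $K$-edge-connected subgraph can be rounded at no extra cost, losing only a constant amount of connectivity. Nutov and Cohen [15] and Kumar and Swamy [13] improved the constant, and [13] also allows bounds on the vertex degrees. We show that one can bound *all minimum cuts* from above at the same time.

Section 2 collects the facts that we need about tight sets. Section 3 contains the rounding theorem and the two bounds on the ratio. Section 4 makes the upper bound algorithmic, and Sect. 5 lists some remaining questions.

Two remarks are in order. First, $\rho_k$ and $\sigma_k$ are non-increasing in $k$, so the restriction to even $k$ is immaterial in the limit. Second, we do not determine either ratio for any fixed $k$, and the original problem, with $k=1$, is not addressed here.

## 2 Cross-free families of tight sets

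Throughout, a *set* of vertices is a non-empty proper subset of $V$. For $w\in\mathbb R^E$ we write $d_w(S)=w(\delta(S))$, and $w(A:B)$ denotes the total weight of the edges between disjoint sets $A$ and $B$. We have

$$d_w(A)+d_w(B)=d_w(A\cup B)+2w(A:B).\tag{3}$$

The *corners* of $S$ and $T$ are $S\setminus T$, $S\cap T$, $T\setminus S$ and $V\setminus(S\cup T)$, in this cyclic order. The two sets *cross* if no corner is empty. If $Q_1,\dots,Q_4$ are the corners in cyclic order, starting anywhere, then

$$d_w(S)+d_w(T)=d_w(Q_1)+d_w(Q_3)+2w(Q_2:Q_4).\tag{4}$$

A family is *cross-free* if no two of its members cross. The *sides* of a set are the set itself and its complement. Two sets fail to cross precisely when a side of one lies in a side of the other. The following fact is standard.

**Lemma 1** *If $S$ and $T$ cross, and $R$ crosses neither of them, then $R$ crosses none of their corners.*

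*Proof* Some side $R'$ of $R$ lies in a side $S'$ of $S$, and some side $R''$ of $R$ lies in a side $T'$ of $T$. If $R'\neq R''$, then $S'\cup T'=V$, which is impossible because $S$ and $T$ cross. So $R'$ lies in the corner $S'\cap T'$, and is disjoint from the other three. □

Now fix $x\in$ SEP($n$). Let $\mathcal L$ be a maximal cross-free family of tight sets, and let $\mathcal C$ consist of all sets, tight or not, that cross no member of $\mathcal L$. Both families are closed under complementation. By maximality, the tight members of $\mathcal C$ are exactly the members of $\mathcal L$. By Lemma 1, the corners of two crossing members of $\mathcal C$ are again in $\mathcal C$.

The family $\mathcal L$ is represented by a tree whose leaves are the vertices, with one edge for each complementary pair of members. This tree is obtained from the PQ-tree of the tight sets (see [4]) by refining each Q-node into nodes of degree three.

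A set outside $\mathcal C$ may cross many members of $\mathcal L$, but two members suffice to control its cut. Arguments of a similar kind are used for connectivity bounds in [8,15].

**Lemma 2** *Let $U\notin\mathcal C$. There are disjoint sets $S_1,S_2\in\mathcal L$ such that the four sets $A_i=S_i\cap U$ and $B_i=S_i\setminus U$ are non-empty and belong to $\mathcal C$. If $U$ is tight, then all four belong to $\mathcal L$, and every edge $e\in\delta(U)$ with $x_e>0$ joins $A_1$ to $B_1$ or $A_2$ to $B_2$.*

*Proof* Say that a set is *split* if it meets both sides of $U$. Since $U$ crosses some $R\in\mathcal L$, both sides of $R$ are split. Choose minimal split members $S_1\subseteq R$ and $S_2\subseteq V\setminus R$ of $\mathcal L$.

Any member of $\mathcal L$ has a side $M$ that is disjoint from $S_i$, equal to $S_i$, or properly contained in $S_i$. In the last case $M$ is not split, so it lies in $A_i$ or in $B_i$. In all cases $M$ crosses neither $A_i$ nor $B_i$. Hence $A_i,B_i\in\mathcal C$.

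By (3), we have $x(A_i:B_i)\ge1$, with equality only if $A_i$ and $B_i$ are both tight. For $i=1,2$, the edges between $A_i$ and $B_i$ form two disjoint subsets of $\delta(U)$. If $d_x(U)=2$, both subsets must have weight one, and the rest of $\delta(U)$ has weight zero. □

It follows that errors on $\mathcal C$ and $\mathcal L$ do not accumulate, however deep the tree is.

**Proposition 1** *Let $K$ be a number, and let $w\ge0$ vanish wherever $x$ does. Suppose that $d_w\ge K-2$ on $\mathcal C$ and $d_w\le K+2$ on $\mathcal L$. Then $d_w(U)\ge K-6$ for every set $U$, and $d_w(U)\le K+6$ for every tight set $U$.*

*Proof* We may assume that $U\notin\mathcal C$. With the sets of Lemma 2, identity (3) gives

$$2w(A_i:B_i)=d_w(A_i)+d_w(B_i)-d_w(S_i)\ge2(K-2)-(K+2)=K-6 .$$

Summing over $i$ proves the first assertion. If $U$ is tight, then $A_i,B_i\in\mathcal L$, so the same expression is at most $2(K+2)-(K-2)=K+6$. Moreover, $d_w(U)=w(A_1:B_1)+w(A_2:B_2)$ in that case. □

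## 3 Bounds on the worst-case ratio

We first round a multiple of $x$ to an integer vector with small tight cuts. We then look for a tour in the support of that vector. The last subsection gives the lower bound.

### 3.1 A rounding that respects the tight sets

Let $K$ be an even integer, let $z\in\mathbb Z_+^E$, and let $F\subseteq E$. Put $r(U)=K-d_z(U)$. Let $P(z,F)$ be the polytope of vectors $f\in[0,1]^E$ that vanish outside $F$ and satisfy

$$d_f(U)\ge r(U)\qquad(U\in\mathcal C:\ r(U)\ge3),\tag{5}$$

$$d_f(R)\le r(R)\qquad(R\in\mathcal L:\ |\delta(R)\cap F|\ge4).\tag{6}$$

The threshold in (5) and the parity argument in the next proof are due to Kumar and Swamy [13]. The final count follows Jain [9] and Gabow et al. [5]. The new ingredient is that we impose lower bounds only on $\mathcal C$. They then cannot cross the upper bounds (6), and Proposition 1 recovers the omitted cuts afterwards.

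**Lemma 3** *If $F\ne\emptyset$, then every extreme point $f$ of $P(z,F)$ has $f_e\in\{0,1\}$ for some $e\in F$.*

*Proof* Suppose that $0<f_e<1$ for all $e\in F$. Call $U\in\mathcal C$ *active* if $r(U)\ge3$, and *binding* if in addition $d_f(U)=r(U)$. Let $\chi_U$ be the incidence vector of $\delta(U)\cap F$.

We claim that, if binding sets $S$ and $T$ cross, then $\chi_S$ is a linear combination of $\chi_T$ and the vectors of binding corners. All four corners lie in $\mathcal C$. By (4), applied to $z$, any two opposite corners $Q,Q'$ satisfy

$$r(Q)+r(Q')\ge r(S)+r(T).\tag{7}$$

There are two cases.

1. Two opposite corners, say $Q_1$ and $Q_3$, are active. Then
$$r(Q_1)+r(Q_3)\le d_f(Q_1)+d_f(Q_3)=r(S)+r(T)-2f(Q_2:Q_4).$$
By (7), both corners are binding and no edge of $F$ joins $Q_2$ to $Q_4$. Hence $\chi_S+\chi_T=\chi_{Q_1}+\chi_{Q_3}$.

2. Each opposite pair contains an inactive corner. We can then number the corners so that $Q_3$ and $Q_4$ are inactive. Up to order and complementation, $X=Q_1\cup Q_2$ and $Y=Q_2\cup Q_3$ are the sets $S$ and $T$. By (7), each of $r(Q_1)$ and $r(Q_2)$ is at least $r(X)+r(Y)-2$. So $Q_1$ and $Q_2$ are active and, as $r(X)\ge3$,
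$$r(Q_1)+r(Q_2)\ge r(X)+2r(Y)-1 .$$
By (3), the number $r(Q_1)+r(Q_2)-r(X)=K-2z(Q_1:Q_2)$ is even, so the term $-1$ can be removed. On the other hand,
$$r(Q_1)+r(Q_2)\le d_f(Q_1)+d_f(Q_2)=r(X)+2f(Q_1:Q_2)\le r(X)+2r(Y).$$
Thus equality holds throughout. Both corners are binding, and every edge of $\delta(Y)\cap F$ joins $Q_1$ to $Q_2$. Hence $\chi_{Q_1}+\chi_{Q_2}=\chi_X+2\chi_Y$.

This proves the claim.

Next, let $\mathcal M$ be a maximal cross-free family of binding sets. We show that its vectors span those of all binding sets. If not, choose a binding set $S$ outside the span that crosses as few members of $\mathcal M$ as possible. It crosses some $T\in\mathcal M$, and by the claim some binding corner $Q$ is also outside the span. By Lemma 1, every member of $\mathcal M$ that crosses $Q$ also crosses $S$. Since $T$ crosses $S$ but not $Q$, this contradicts the choice of $S$.

Add to $\mathcal M$ the sets whose constraint (6) is present and holds with equality. The result is still cross-free, because $\mathcal M\subseteq\mathcal C$. Since $f$ is extreme, it contains $|F|$ sets with linearly independent vectors. Replacing each by its side that avoids a fixed vertex, we obtain a laminar family $\mathcal N$. For each $S\in\mathcal N$, the number $d_f(S)$ is an integer and $|\delta(S)\cap F|\ge4$. For a binding set, the last inequality holds because $d_f(S)\ge3$ and each $f_e$ is less than one.

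Finally, let $m(S)$ be the number of members of $\mathcal N$ contained in $S$, including $S$ itself. We show by induction that each $S\in\mathcal N$ contains at least $2m(S)+2$ ends of edges of $F$. This is immediate if $S$ has no children, and it follows by summation if $S$ has two or more. Suppose that $S$ has a single child $C$. By independence, some edge of $F$ lies in exactly one of $\delta(S)$ and $\delta(C)$. There must be a second such edge, since $d_f(S)-d_f(C)$ is an integer. Both edges have an end in $S\setminus C$, which completes the induction.

Summing over the maximal members of $\mathcal N$ gives $2|F|\ge2|\mathcal N|+2$, a contradiction. □

**Theorem 1** *Let $x\in$ SEP($n$), let $c\in\mathbb R^E$, and let $K\ge8$ be even. One can round each component of $Kx/2$ up or down to obtain an integer vector $z$ such that:*

1. $c^Tz\le (K/2)\,c^Tx$;
2. $d_z(U)\ge K-6$ *for every set $U$;*
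3. $d_z(U)\le K+6$ *for every set $U$ that is tight at $x$.*

*Proof* Start with $z=\lfloor Kx/2\rfloor$ and $f=Kx/2-z$, and let $F$ be the support of $f$. Then $f\in P(z,F)$. While $F$ is non-empty, perform the following two steps.

- Replace $f$ by an extreme point of $P(z,F)$ of minimum cost.
- For each $e\in F$ with $f_e\in\{0,1\}$, add $f_e$ to $z_e$, set $f_e=0$, and remove $e$ from $F$.

The second step leaves $z+f$ unchanged, and it can only delete constraints from (5) and (6). So $f$ remains feasible, and $c^T(z+f)$ never increases. By Lemma 3, the process terminates. At the end $f=0$ satisfies (5), which means that $d_z\ge K-2$ on $\mathcal C$.

Now let $R\in\mathcal L$, and consider the first moment at which $|\delta(R)\cap F|\le3$. At that moment $d_{z+f}(R)\le K$. If $\delta(R)\cap F$ is non-empty, then $d_f(R)>0$, and so $d_z(R)\le K-1$. Whether or not it is empty, we obtain

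$$d_z(R)+|\delta(R)\cap F|\le K+2 .\tag{8}$$

The left-hand side never increases afterwards. Hence the final vector satisfies $d_z\le K+2$ on $\mathcal L$, and Proposition 1 completes the proof. □

### 3.2 An upper bound

We will use the following known result, in the case where all connectivity requirements equal two.

**Proposition 2** (Goemans and Bertsimas [7]) *For a metric instance, deleting the equations (1) does not change the subtour bound.*

**Theorem 2** *Let $c$ be metric, let $x$ be any point of SEP($n$), and let $k\ge14$ be even. There is a tour that is $k$-compatible with $x$ and costs at most*

$$\Bigl(1+\frac6{k-12}\Bigr)\gamma\;c^Tx .$$

*Proof* Apply Theorem 1 with $K=k-6$, and let $H$ be the support graph of $z$. It is connected and, because $z$ is integral, it has at most $k$ edges in each tight cut.

Let $c'$ be the shortest-path metric of $H$ with edge lengths $c$. It agrees with $c$ on the edges of $H$. The vector $2z/(K-6)$ satisfies (2). By Proposition 2, the subtour bound for $c'$ is therefore at most

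$$\frac{2\,c^Tz}{K-6}\le\frac{K}{K-6}\,c^Tx=\Bigl(1+\frac6{k-12}\Bigr)c^Tx .$$

Some tour has $c'$-cost at most $\gamma$ times this value. Replace its edges by shortest paths in $H$. This gives a connected spanning multigraph with even degrees and the same cost. While some edge has three or more copies, delete two of them. The resulting multigraph has at most $2k$ edges in each tight cut.

Take an Euler circuit of this multigraph and skip repeated vertices. By the triangle inequality, the cost does not increase. The edges of the new tour correspond to edge-disjoint pieces of the circuit, and an edge can cross a cut only if its piece does. So the tour is $k$-compatible. □

### 3.3 A lower bound

Theorem 2 leaves open the possibility that $\rho_k$ tends to one. We now show that any integrality gap attained by a certain kind of graph is inherited by the heuristic.

Call a graph $G$ on $p\ge3$ vertices *fractionally Hamiltonian* if some point of SEP($p$) is supported on its edges. Equivalently, its shortest-path metric has subtour bound $p$. Let $\tau(G)$ be the minimum length of a closed walk through all its vertices. Then $\gamma_H$ is the supremum of $\tau(G)/p$ over these graphs.

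*Example* The standard family consists of two triangles joined by three disjoint paths, each with $\ell\ge2$ edges, so that $p=3\ell+3$. Weight $1$ on the paths and $1/2$ on the triangles gives a point of SEP($p$). In a closed spanning walk, the edges of any one path are used with the same parity, and this parity is even for at least one path. An odd path contributes at least $\ell$ steps, and an even path at least $2\ell-2$. Hence $\tau(G)\ge4\ell-2$, and $\gamma_H\ge4/3$.

**Theorem 3** *Let $G$ be a fractionally Hamiltonian graph on $p$ vertices, and let $\varepsilon>0$. There is an $\eta>0$ for which the following holds. There exist arbitrarily large metric instances, each with optimal tour cost and subtour bound equal to $n$, and with a basic optimal solution $x^*$ such that every $k$-compatible tour with $k\le\eta n$ costs at least $(1-\varepsilon)\,n\,\tau(G)/p$.*

*Proof* Choose a rational point $y\in$ SEP($p$) supported on $G$, and a vertex $v$ of $G$. For $M\ge3$, we build a ring $G_M$ on $Mp$ vertices. It has $M$ *joints* $v_1,\dots,v_M$ and $M$ *blocks*, each of which is a copy of $G-v$. In block $i$, each copy of a neighbour $u$ of $v$ is joined to both $v_i$ and $v_{i+1}$ (indices modulo $M$), by edges of weight $y_{uv}/2$. Edges inside a block keep their weights from $y$. Call the resulting vector $y^M$.

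We check that $y^M\in$ SEP($Mp$). The degree equations are clear. Take a set $U$, and let $A$ be its intersection with a block, regarded as a subset of $G-v$.

- If both joints of the block lie outside $U$, the edges incident to the block contribute $d_y(A)$ to the cut.
- If exactly one lies in $U$, they contribute $\frac12\bigl(d_y(A)+d_y(A\cup\{v\})\bigr)$, which is at least $1$.

If $U$ separates some joints, then two blocks are of the second kind. Otherwise, after complementing $U$ if necessary, all blocks are of the first kind and one has $A\ne\emptyset$. In both cases (2) holds.

Fix an integer $N\ge2$, independent of $M$, such that $Ny^M$ is integral. We now wind a long ring $N$ times around a short one. Let $V$ be the vertex set of $G_{NM}$, so that $n=NMp$. Let $\pi$ map $V$ onto the vertices of $G_M$ by reducing the indices of joints and blocks modulo $M$. Define a graph $\Gamma$ on $V$ in which $a$ and $b$ are adjacent whenever $\pi(a)$ and $\pi(b)$ are adjacent in $G_M$. Note that $\Gamma$ contains $G_{NM}$. The costs $c$ are the distances in $\Gamma$.

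The multigraph with multiplicities $Ny^M$ is connected and $2N$-regular. An Euler circuit in it visits each vertex of $G_M$ exactly $N$ times. Assigning these visits to the $N$ preimages of the vertex yields a Hamiltonian circuit of $\Gamma$. Since all costs are at least one, the optimal tour cost and the subtour bound both equal $n$.

For $j=1,\dots,N$, let the *lap* $V_j$ consist of the joints and blocks with indices $(j-1)M+1,\dots,jM$. Each lap is tight at $y^{NM}$. Thus the points of SEP($n$) that are supported on $\Gamma$ and make all laps tight form a non-empty face. Let $x^*$ be an extreme point of this face. It has cost $n$, so it is a basic optimal solution.

A $k$-compatible tour visits a given lap in at most $k$ paths. Apply $\pi$ to these paths, and expand each edge into a shortest path of $G_M$. We obtain at most $k$ walks, of no greater total length, which together cover $G_M$.

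At least $M-2k$ blocks contain no end of any of these walks. For such a block, the steps incident to it form subwalks that begin and end at its joints and cover the block. Identify both joints with $v$ and concatenate the subwalks. The result is a closed spanning walk of $G$, so it has at least $\tau(G)$ steps. No step is incident to two blocks. Summing over blocks and laps, we find that the tour costs at least

$$N(M-2k)\,\tau(G)=\Bigl(1-\frac{2k}M\Bigr)\frac{\tau(G)}p\,n .$$

It suffices to take $\eta=\varepsilon/(2Np)$. □

For the graphs in the example, one can take $v$ inside a path and $N=2$. The two laps are then complementary, so the loss is caused by restricting the crossings of a *single* tight cut.

The construction does not depend on an unlucky choice among optimal solutions. Take a cost vector for which $x^*$ is the unique optimum, make it metric by adding a constant, and add a small positive multiple of it to $c$. Then $x^*$ becomes the unique optimum, and the ratio changes by an arbitrarily small amount.

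Theorems 2 and 3 together answer our question.

**Corollary 1** *We have $\rho_k\ge\gamma_H\ge4/3$ for every $k\ge1$, and*

$$\gamma_H\le\lim_{k\to\infty}\rho_k\le\lim_{k\to\infty}\sigma_k=\gamma .$$

*In particular, $\rho_k<3/2$ for all sufficiently large $k$. If the $4/3$ conjecture holds, then $\rho_k$ and $\sigma_k$ both equal $4/3+O(1/k)$.*

## 4 An algorithm for finding a good $k$-compatible tour

Suppose that $x\in$ SEP($n$) and the metric costs are rational, and that $k\ge14$ is even. The proof of Theorem 2 becomes an algorithm with two phases.

### 4.1 Phase 1: thinning the support graph

There are $O(n^2)$ tight sets, and they can be listed in polynomial time (see [4]). We choose $\mathcal L$ greedily from this list. The rounding in Theorem 1 takes at most $|E|$ iterations. To implement each of them by the ellipsoid method, we need a separation algorithm for $P(z,F)$. We adapt the one in [13].

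Given $f$, first test the bounds and the $O(n)$ constraints (6). If they hold, then $w=z+f$ satisfies $d_w\le K+2$ on $\mathcal L$, by (6) and (8). Next, compute a minimum cut $\delta(U)$ for the weights $w$.

- Suppose that $d_w(U)<K-6$. By the proof of Proposition 1, either $U$ or one of the four sets in Lemma 2 is a member of $\mathcal C$ with $d_w<K-2$. Its constraint (5) is present and violated.
- Otherwise, every violated constraint (5) belongs to a cut of weight less than $K\le4(K-6)$. The cuts within a constant factor of the minimum can be listed in polynomial time [14], and we test each of them.

### 4.2 Phase 2: finding a tour in the thinned graph

Any STSP algorithm can now be run on the metric $c'$, and its output converted as in the proof of Theorem 2. A guarantee of $\alpha$ relative to the subtour bound becomes a guarantee of $\bigl(1+\frac6{k-12}\bigr)\alpha$ for $k$-compatible tours. For instance, Christofides' algorithm gives $\alpha=3/2$ [17].

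Best compatible tours can be found in polynomial time when the P-nodes of the PQ-tree have bounded degree [2]. Under the same condition we can attain the bound of Theorem 2, without knowing $\gamma$.

**Proposition 3** *Let $\Delta$ be the maximum degree of the tree representing $\mathcal L$. After Phase 1, a tour as in Theorem 2 can be found with $2^{O(\Delta k\log(\Delta k))}\,n$ arithmetic operations.*

*Proof* It suffices to find a cheapest connected spanning multigraph with even degrees that uses each edge of $H$ at most twice. We use dynamic programming, as in Cook and Seymour [3].

Root the tree at an inner node, and make it binary by grouping children arbitrarily. The set $X$ of leaves below any node is a union of at most $\Delta$ members of $\mathcal L$. So at most $\Delta k$ edges of $H$ leave $X$.

A partial solution for $X$ assigns multiplicities $0$, $1$ or $2$ to the edges of $H$ meeting $X$, giving even degree to each vertex of $X$. Every component that it induces on $X$ must meet a used edge of $\delta(X)$. At the root, we require a single component instead.

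The possible completions of a partial solution depend only on its multiplicities on $\delta(X)$, and on how the used edges of $\delta(X)$ are grouped by these components. This leaves $2^{O(\Delta k\log(\Delta k))}$ states. We store the cheapest partial solution for each state, and compute the table of a node by trying all pairs of states of its two children. □

## 5 Concluding remarks

We have shown that a constant number of visits to each tight set is enough to come arbitrarily close to the integrality gap. On the other hand, no sublinear number of visits guarantees a ratio below $4/3$, even when the subtour bound is exact.

These results bear on the suggestion in [4] of branching on tight sets. For metric instances, imposing $x(\delta(S))\le2k$ on all tight sets at once, with $k$ a large constant, always leaves a tour of cost at most $(\gamma+O(1/k))$ times the subtour bound. It may nevertheless remove every near-optimal tour. We have not tested how often this happens on benchmark instances.

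Several questions remain. Our upper bound needs $k\ge14$, whereas $k=2$ is the case most likely to be useful in computation. We do not know whether the rate $O(1/k)$ is the correct one, or even whether $\sigma_k=\gamma$ for some finite $k$. Finally, it would be interesting to decide, without assuming the $4/3$ conjecture, whether $\rho_k$ also converges to $\gamma$.
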